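# Duality in Two-stage Adaptive Linear Optimization: Random Recourse and Fewer Uncertain Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the duality theorem of Bertsimas and de Ruiter to two-stage adaptive linear models in which all coefficients, including the recourse matrix, depend affinely on the uncertain parameter. For continuous wait-and-see decisions and any nonempty polyhedral uncertainty set, we derive an equivalent two-stage adaptive linear model with $\rho$ uncertain parameters, where $\rho$ is a noncommutative rank that is computable in polynomial time. It is at most the original number of parameters, is smaller than the number of constraints, and can be far below both. Under fixed recourse, a second dualization of polynomial size needs just one parameter. Among reformulations that keep the here-and-now variables, $\rho$ is within a factor two of optimal in the worst case for every pattern of uncertain coefficients, and exactly optimal for patterns spanned by rank-one matrices. For full-dimensional polytopes and uncertain terms of bounded size, we also obtain linear approximations of any accuracy whose size is exponential only in $\rho$.

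*Key words:* two-stage problems; robust optimization; duality; random recourse; noncommutative rank

## 1. Introduction

In a two-stage adaptive model, *here-and-now* decisions are fixed first, an uncertain parameter is then observed, and *wait-and-see* decisions respond to it. The model has *fixed recourse* if the coefficients of the wait-and-see decisions are known in advance, and *random recourse* otherwise. Uncertain prices, yields and transport costs all lead to random recourse.

Bertsimas and de Ruiter (2016) proved that a linear model with fixed recourse and polyhedral uncertainty has an equivalent dualized model, again with two stages. A primal with $L$ uncertain parameters and $m$ constraints has a dual with $m$ uncertain parameters. De Ruiter et al. (2023) extended this to constraints that are convex in the wait-and-see decisions. The dual has also been combined with variable elimination (Zhen et al. 2018) and used to analyze affine policies (El Housni and Goyal 2017, Leclère 2026). All these results assume fixed recourse. Random recourse has mostly been treated by approximation, with static solutions (Awasthi et al. 2019) or decision rules (Ben-Tal et al. 2004, Fan and Hanasusanto 2021). We know of no exact dualized model for it.

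In this paper we remove the assumption of fixed recourse and reduce the number of uncertain parameters. Our contributions are the following.

1. For random recourse and any nonempty polyhedral uncertainty set, we give an equivalent dualized model with $\rho\le\min\{L,m-1\}$ uncertain parameters and linearly many variables and constraints (Theorem 1). The duality theorem of Bertsimas and de Ruiter is a special case. There is also a version for compact convex uncertainty and recourse sets (Theorem 2).

2. If the uncertainty set is polyhedral and the recourse matrix depends on $\beta$ linear combinations of the parameters, we give an equivalent model of polynomial size with $\beta+1$ uncertain parameters (Theorem 3). In the setting of Bertsimas and de Ruiter this replaces $m$ by one.

3. For a full-dimensional polytope, we give a safe linear approximation that retains every solution that is feasible with slack $\varepsilon$ and uncertain terms of size at most $\Phi$. For fixed $\rho$ its size is polynomial in the input and in $\Phi/\varepsilon$ (Theorem 4).

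4. We prove worst-case lower bounds for reformulations of any size in the same here-and-now variables (Theorem 5). The number $\rho$ is optimal within a factor two for every pattern of uncertain coefficients, and exactly optimal for patterns spanned by rank-one matrices. The number $\beta+1$ is optimal up to one.

The wait-and-see decisions must be continuous. Our dualized models generally have random recourse, even when the primal does not. The results are theoretical, and we report no experiments.

Several ingredients come from earlier work. Dualizing first over the wait-and-see decisions and then over the adversary's variables is the scheme of Bertsimas and de Ruiter. Fixing few variables to make a quadratic program linear is classical in global optimization (Hansen and Jaumard 1992). Exchanges of minimum and maximum have been used to prove the optimality of static solutions (Marandi and den Hertog 2018). Lemma 4 adapts an idea of Matsui (1996).

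Section 2 derives the dualized formulation, and Section 3 the formulation with $\beta+1$ parameters. Section 4 discusses policies for the dual. Section 5 proves the lower bounds, Section 6 treats a lot-sizing example, and Section 7 concludes.

**Notation.** We write $e$ for the all-ones vector, $e_i$ for the unit vectors and $\Delta=\{w\in\mathbb R^m: w\ge0,\ e^\top w=1\}$. Inequalities between vectors or matrices hold entrywise. The support function of a set $\mathcal U$ is $\sigma_{\mathcal U}$.

## 2. Duality in Two-stage Formulations with Random Recourse

Section 2.1 states the model, and Section 2.2 introduces the number $\rho$. The dualized formulation follows in Section 2.3 and its convex version in Section 2.4.

### 2.1. The Primal Formulation

Let
$$\mathcal U=\{\zeta\ge0: D\zeta\le d\},\qquad D\in\mathbb R^{p\times L},\tag{1}$$
be nonempty. We study
$$\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad\forall\zeta\in\mathcal U\ \ \exists y\ge0:\ A(\zeta)x+B(\zeta)y\ge r(\zeta).\tag{2}$$
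Here $\mathcal X\subseteq\mathbb R^n$ is arbitrary, $y\in\mathbb R^k$, there are $m$ constraints, and $A,B,r$ are affine in $\zeta$. We collect the terms as
$$F(x,y,\zeta):=A(\zeta)x+B(\zeta)y-r(\zeta)=g(x,y)+G(x,y)\zeta,$$
where $g$ and the $m\times L$ matrix $G$ are affine in $(x,y)$.

Two models are *equivalent* if they have the same feasible $x$. All our models have the objective $c^\top x$, so equivalent models also have the same optimal $x$.

### 2.2. Covers of the Uncertain Coefficients

The *pattern* of (2) is the linear space $\mathcal G$ spanned by all matrices $G(x,y)$ and all matrices $eh^\top$ with $h\in\mathbb R^L$. The latter represent an uncertain term common to all rows. Such a term will cost no parameters.

**Definition 1 (Cover).** A pair $P\in\mathbb R^{a\times L}$, $Q\in\mathbb R^{b\times m}$ is a *cover* of size $a+b$ if
$$v^\top Gz=0\quad\text{whenever}\quad G\in\mathcal G,\ \ Pz=0,\ \ Qv=0,\ \ e^\top v=0.$$
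We denote the smallest size of a cover by $\rho$.

Taking $P=I$ and $b=0$ gives a cover of size $L$. Taking $Q=[\,0\ \ I\,]$ and $a=0$ gives one of size $m-1$. Hence $\rho\le\min\{L,m-1\}$. If all nonzero entries of the matrices $G(x,y)$ lie in $a$ columns and $b$ rows, then selecting these columns and rows gives a cover of size $a+b$.

**Lemma 1.** *For every cover there are $h,M,N$, affine in $(x,y)$, such that*
$$G(x,y)=e\,h(x,y)^\top+M(x,y)P+Q^\top N(x,y).\tag{3}$$

*Proof.* Let $\bar Q$ be $Q$ with the row $e^\top$ placed on top. Let $P^+$ and $\bar Q^+=[\,q_0\ \ Q_1]$ be any matrices with $PP^+P=P$ and $\bar Q\bar Q^+\bar Q=\bar Q$. The columns of $\Pi=I-P^+P$ lie in $\ker P$, and those of $I-q_0e^\top-Q_1Q$ lie in $\ker\bar Q$. Definition 1 gives $(I-eq_0^\top-Q^\top Q_1^\top)G\Pi=0$. Since $G=GP^+P+G\Pi$, we obtain (3) with
$$M=GP^+,\qquad h^\top=q_0^\top G\Pi,\qquad N=Q_1^\top G\Pi.\qquad\square$$

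Let the columns of $E$ be a basis of $\{v:e^\top v=0\}$. Let $\rho_0$ be the largest rank of a matrix in the space $E^\top\mathcal G$. The next proposition translates known results on matrix spaces.

**Proposition 1.** *For rational data, a smallest cover can be found in deterministic polynomial time. Moreover $\rho_0\le\rho\le2\rho_0$, and $\rho=\rho_0$ if $\mathcal G$ is spanned by rank-one matrices.*

*Proof.* Choose $S=\ker P$ first. Then $Q$ needs exactly $\dim\operatorname{span}(E^\top\mathcal GS)$ rows, so
$$\rho=\min_{S\subseteq\mathbb R^L}\big\{\operatorname{codim}S+\dim\operatorname{span}(E^\top\mathcal GS)\big\}.$$
This minimum is the noncommutative rank of $E^\top\mathcal G$. It lies between the largest rank in the space and twice that rank (Fortin and Reutenauer 2004). It equals the largest rank if the space is spanned by rank-one matrices (Lovász 1989). Given a rational spanning set, padded with zeros to square matrices, the algorithm of Ivanyos et al. (2018) finds a minimizing $S$ in polynomial time. Its certificate of optimality remains valid over $\mathbb R$. $\square$

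### 2.3. The Dualized Formulation

Define
$$\mathcal S=\{(\zeta,w)\in\mathcal U\times\Delta: B(\zeta)^\top w\le0\},\qquad \Xi_0=\{(P\zeta,Qw):(\zeta,w)\in\mathcal S\}.$$
The uncertain parameter of the dual is $\xi=(\theta,\eta)\in\mathbb R^a\times\mathbb R^b$. A bar on $g,h,M,N$ denotes the part that is linear in $y$, for instance $\bar g(y)=g(0,y)-g(0,0)$. Our main result is the following.

**Theorem 1.** *Let $\mathcal U$ be a nonempty set of the form (1), let $(P,Q)$ be a cover, and let $\Xi$ be any set with $\Xi_0\subseteq\Xi\subseteq\mathbb R^{a+b}$.*

*(a) If $\mathcal U$ is bounded, or if $\Xi=\Xi_0$, then (2) is equivalent to*
$$\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad\forall(\theta,\eta)\in\Xi\ \ \exists\,y,\lambda\ge0,\ \alpha,\pi,\mu:\ \begin{cases}g(x,y)+M(x,y)\theta\ge\alpha e+Q^\top\mu&\text{(i)}\\ h(x,y)+N(x,y)^\top\eta+D^\top\lambda\ge P^\top\pi&\text{(ii)}\\ \alpha+\theta^\top\pi+\eta^\top\mu\ge d^\top\lambda.&\text{(iii)}\end{cases}\tag{4}$$

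*(b) In all cases, (2) is equivalent to the following enlargement of (4). Add wait-and-see variables $\delta,y',\lambda'\ge0$ and $\alpha',\pi',\mu'$, add $\delta e$ to the left side of (ii), and add the constraints*
$$\begin{aligned}\bar g(y')+\bar M(y')\theta&\ge\alpha'e+Q^\top\mu',\\ \bar h(y')+\bar N(y')^\top\eta+D^\top\lambda'&\ge P^\top\pi',\\ \alpha'+\theta^\top\pi'+\eta^\top\mu'&\ge d^\top\lambda'+\delta.\end{aligned}\tag{5}$$

*In particular, (2) is equivalent to a two-stage adaptive linear model with $\rho$ uncertain parameters. They may be taken to range over a box if $\mathcal U$ is bounded, and over $\mathbb R^\rho$ otherwise.*

The proof has two steps. The first is the usual dualization over $y$, which does not need fixed recourse.

**Lemma 2.** *A decision $x\in\mathcal X$ is feasible for (2) if and only if $w^\top F(x,0,\zeta)\ge0$ for all $(\zeta,w)\in\mathcal S$.*

*Proof.* For each $\zeta$, apply Farkas' lemma to the system $y\ge0$, $B(\zeta)y+F(x,0,\zeta)\ge0$, and normalize the multiplier. $\square$

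Under fixed recourse $\mathcal S$ is a product of two polyhedra, and this is what the derivation of Bertsimas and de Ruiter uses. In general $\mathcal S$ is not even convex. The second step cuts it into polyhedral slices and dualizes over $\zeta$ and $w$ together.

*Proof of Theorem 1.* Fix $x\in\mathcal X$ and $\xi=(\theta,\eta)$, and put
$$\ell_\xi(y;\zeta,w)=w^\top\big(g(x,y)+M(x,y)\theta\big)+\zeta^\top\big(h(x,y)+N(x,y)^\top\eta\big).$$
This function is linear in $(\zeta,w)$ and affine in $y$. Let $\ell^j_\xi(\zeta,w)$ be the coefficient of $y_j$.

If $e^\top w=1$, $P\zeta=\theta$ and $Qw=\eta$, then (3) gives $\ell_\xi(y;\zeta,w)=w^\top F(x,y,\zeta)$ for all $y$. Comparing coefficients, $\ell_\xi^j(\zeta,w)=(B(\zeta)^\top w)_j$. Therefore the slice $\mathcal S_\xi=\{(\zeta,w)\in\mathcal S:P\zeta=\theta,\ Qw=\eta\}$ is the feasible set of the linear program
$$\min_{\zeta,w\ge0}\big\{\ell_\xi(0;\zeta,w):\ \ell^j_\xi(\zeta,w)\le0\ \forall j,\ \ D\zeta\le d,\ \ e^\top w=1,\ \ P\zeta=\theta,\ \ Qw=\eta\big\}.\tag{6}$$
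By Lemma 2, $x$ is feasible if and only if (6) has a nonnegative value for every $\xi\in\Xi_0$.

Assign the multipliers $y,\lambda,\alpha,\pi,\mu$ to the five groups of constraints in (6). The dual program maximizes $\alpha+\theta^\top\pi+\eta^\top\mu-d^\top\lambda$ subject to $y,\lambda\ge0$, (i) and (ii). For $\xi\in\Xi_0$ the slice is nonempty. By strong duality, (6) then has a nonnegative value if and only if (i)–(iii) are solvable. This proves (a) for $\Xi=\Xi_0$.

Now let $\mathcal U$ be bounded and $\xi\notin\Xi_0$, so that (6) is infeasible. Since $e^\top\zeta$ is bounded on $\mathcal U$, there is a $\lambda^0\ge0$ with $D^\top\lambda^0\ge e$. Constraints (i) and (ii) hold for $y=0$, $\pi=0$, $\mu=0$, a sufficiently negative $\alpha$ and a large multiple of $\lambda^0$. The dual program is thus feasible, and hence unbounded. So (i)–(iii) are solvable at $\xi$ whatever $x$ is. This completes (a).

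For (b), observe that a solution of (5) with $\delta>0$ is exactly a Farkas certificate for the infeasibility of (6). If $\xi\in\Xi_0$, then $\delta=0$ is forced. Since (5) is then solved by zero, the enlarged system is solvable if and only if (i)–(iii) are.

If $\xi\notin\Xi_0$, a certificate exists and can be scaled at will. Satisfy (i) and the relaxed (ii) with a sufficiently negative $\alpha$ and a large $\delta$. Adding a large multiple of the certificate to the unprimed variables preserves these two constraints and achieves (iii). Another large multiple satisfies (5). So again $\xi$ places no restriction on $x$. $\square$

The cover of size $m-1$ gives a particularly short dual.

**Corollary 1.** *If $\mathcal U$ is a nonempty polytope, then (2) is equivalent to*
$$\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad\forall w\in\Delta\ \ \exists\,y,\lambda\ge0:\quad w^\top g(x,y)\ge d^\top\lambda,\quad D^\top\lambda+G(x,y)^\top w\ge0.\tag{7}$$

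*Proof.* Take $a=0$ and $Q=[\,0\ \ I\,]$, and identify $w\in\Delta$ with $\eta=Qw$. Then $h+N^\top\eta=G^\top w$. The vector $\alpha e+Q^\top\mu$ ranges over all of $\mathbb R^m$, and its inner product with $w$ is $\alpha+\eta^\top\mu$. As $w\ge0$, it is best to satisfy (i) with equality. $\square$

Suppose that $A$ and $B$ are constant and $r(\zeta)=R\zeta+r$. The same argument with $\Xi=\Xi_0$ needs no boundedness and restricts $w$ to $\{w\in\Delta:B^\top w\le0\}$. On that set $y=0$ is the best choice, and (7) becomes
$$w^\top(Ax-r)\ge d^\top\lambda,\qquad D^\top\lambda\ge R^\top w.$$
This is Theorem 1 of Bertsimas and de Ruiter (2016). Table 1 compares the formulations.

**Table 1.** Dimensions of the three formulations for bounded $\mathcal U$.

| | Primal (2) | Bertsimas–de Ruiter dual | Dual (4) |
|---|---|---|---|
| Allows random recourse in (2) | yes | no | yes |
| Uncertain parameters | $L$ | $m$ | $\rho\le\min\{L,m-1\}$ |
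| Wait-and-see decisions | $k$ | $p$ | $k+p+\rho+1$ |
| Constraints on the variables | $m$ | $L+1$ | $m+L+1$ |
| Constraints on the parameters | $p$ | $k+1$ | $2\rho$ |

### 2.4. Convex Uncertainty and Recourse Sets

For sets that are not polyhedral, the slices need not satisfy a Slater condition. The multipliers $\pi$ and $\mu$ exist nevertheless.

**Theorem 2.** *Let $\mathcal U\subset\mathbb R^L$ and $\mathcal Y(x)\subset\mathbb R^k$ be nonempty, compact and convex. Let $(P,Q)$ be a cover and $\Xi\supseteq P\mathcal U\times Q\Delta$. Then*
$$\forall\zeta\in\mathcal U\ \ \exists y\in\mathcal Y(x):\ F(x,y,\zeta)\ge0$$
*holds if and only if*
$$\forall(\theta,\eta)\in\Xi\ \ \exists\,y\in\mathcal Y(x),\ \alpha,\pi,\mu:\ \begin{cases}g+M\theta\ge\alpha e+Q^\top\mu\\ \alpha+\theta^\top\pi+\eta^\top\mu\ge\sigma_{\mathcal U}(P^\top\pi-h-N^\top\eta),\end{cases}\tag{8}$$
*where $g,h,M,N$ are evaluated at $(x,y)$.*

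For the proof, fix $x$ and write $u=(\zeta,w)\in\mathcal U\times\Delta$, $Tu=(P\zeta,Qw)$ and $\nu=(\pi,\mu)$. Put
$$H(\xi,u;y,\nu)=\ell_\xi(y;\zeta,w)+\nu^\top(\xi-Tu),\qquad\gamma(y,u)=(M^\top w,\ N\zeta).$$
Minimizing over $w$ and $\zeta$ separately shows that the constraints in (8) hold for some $\alpha$ if and only if $H\ge0$ for all $u$. Furthermore, (3) gives
$$H(\xi,u;y,\nu)=w^\top F(x,y,\zeta)+\big(\nu+\gamma(y,u)\big)^\top(\xi-Tu).\tag{9}$$

We use the following minimax theorem (Rockafellar 1970, Corollary 37.3.2). For a continuous concave-convex function on two nonempty closed convex sets, one of which is bounded, infimum and supremum may be exchanged.

**Lemma 3.** *Let $\mathcal U$ and $\mathcal Y$ be nonempty compact convex sets, or let $\mathcal U$ be a nonempty polytope and $\mathcal Y$ a polyhedron. Suppose that each $\zeta\in\mathcal U$ has a $y\in\mathcal Y$ with $F(x,y,\zeta)\ge\varepsilon e$, and that $\|\gamma(y,u)\|_1\le\Gamma$ on $\mathcal Y\times\mathcal U\times\Delta$. Then for each $\xi^0$ there are $y\in\mathcal Y$ and $\nu$ with*
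$$H(\xi,u;y,\nu)\ge\varepsilon-2\Gamma\|\xi-\xi^0\|_\infty\qquad\text{for all }\xi\text{ and all }u\in\mathcal U\times\Delta.$$

*Proof.* Given $u=(\zeta,w)$, take the $y$ that belongs to $\zeta$ and take $\nu=-\gamma(y,u)$. By (9), $H(\xi^0,u;y,\nu)\ge\varepsilon$.

By its definition, $H$ is affine in $u$ and affine in $(y,\nu)$. The minimax theorem therefore gives
$$\sup_{y\in\mathcal Y,\ \|\nu\|_1\le\Gamma}\ \min_u\ H(\xi^0,u;y,\nu)\ge\varepsilon.$$
Some $(y,\nu)$ achieves at least $\varepsilon$. In the first case this follows from compactness, and in the second case the supremum is a linear program. By (9), moving from $\xi^0$ to $\xi$ changes $H$ by $(\nu+\gamma)^\top(\xi-\xi^0)$, and $\|\nu+\gamma\|_1\le2\Gamma$. $\square$

*Proof of Theorem 2.* If the primal condition holds, then Lemma 3 with $\varepsilon=0$ and $\xi^0=\xi$ gives (8).

Conversely, assume (8) and fix $\zeta\in\mathcal U$. For $w\in\Delta$ take $\xi=T(\zeta,w)$. By (9), some $y\in\mathcal Y(x)$ satisfies $w^\top F(x,y,\zeta)\ge0$. Exchanging $\min_w$ and $\max_y$ yields a single $y\in\mathcal Y(x)$ with $F(x,y,\zeta)\ge0$. $\square$

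When $\zeta\ge0$, Theorem 2 also covers constraints $f_{i0}(x,y)+\sum_l\zeta_lf_{il}(x,y)\le0$ whose functions are continuous and convex in $y$. One adds bounded epigraph variables to $\mathcal Y(x)$. Compared with de Ruiter et al. (2023), this allows random recourse and nonpolyhedral uncertainty. On the other hand, it requires compactness and its dual is not linear.

## 3. One Uncertain Parameter for Fixed Recourse

Let $\beta$ be the rank of the linear map $\zeta\mapsto B(\zeta)-B(0)$. Then $B(\zeta)=\hat B(\hat P\zeta)$ for some $\hat P\in\mathbb R^{\beta\times L}$ and some affine $\hat B$. Fixed recourse means $\beta=0$. We now show that all uncertainty outside the recourse matrix costs only one more parameter.

**Theorem 3.** *Let $\mathcal U$ be a nonempty set of the form (1), and let $\hat P\mathcal U\subseteq\Theta\subseteq\mathbb R^\beta$. Then (2) is equivalent to*
$$\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad\forall(\theta,t)\in\Theta\times[0,1]\ \ \exists y'\ge0:\ \Lambda(\theta,t)^\top y'=f(x).\tag{10}$$
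*Here $\Lambda$ and $f$ are affine, $\Lambda$ has $O((m+k)(m+L)+p)$ rows and columns, and for rational data both can be computed in polynomial time. Under fixed recourse, the only uncertain parameter is $t\in[0,1]$.*

The parameter $t$ will encode the active constraints at a vertex. Put $q=m+k$ and consider the following homogeneous linear system in $s_0$, $s,z\in\mathbb R^q$ and $\varphi,\psi\in\mathbb R^{q+1}$:
$$\begin{gathered}\varphi_1=ts_0,\qquad\psi_1=t\varphi_1,\qquad\varphi_{q+1}=\psi_{q+1}=0,\\ 0\le s_j\le s_0,\qquad z_j\ge0,\qquad z_j\ge s_j+\varphi_{j+1}-s_0\qquad(j=1,\dots,q),\\ 4\varphi_j=3s_j+\varphi_{j+1},\qquad16\psi_j=9s_j+6z_j+\psi_{j+1}\qquad(j=1,\dots,q).\end{gathered}\tag{11}$$

**Lemma 4.** *Every solution of (11) has $s_j\in\{0,s_0\}$ for all $j$. For each $\chi\in\{0,1\}^q$ there is a $t\in[0,1]$ such that, for every $s_0\ge0$, system (11) has a solution with $s=s_0\chi$.*

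*Proof.* Both claims are immediate for $s_0=0$, so by scaling let $s_0=1$. Averaging the two lower bounds on $z_j$ with weights $1-s_j$ and $s_j$ gives $z_j\ge s_j\varphi_{j+1}-s_j(1-s_j)$. Hence
$$\begin{aligned}16(\psi_j-\varphi_j^2)&=9s_j(1-s_j)+6(z_j-s_j\varphi_{j+1})+\psi_{j+1}-\varphi_{j+1}^2\\&\ge3s_j(1-s_j)+\psi_{j+1}-\varphi_{j+1}^2.\end{aligned}$$
It follows that $0=\psi_1-\varphi_1^2\ge3\sum_j16^{-j}s_j(1-s_j)$, so $s$ is binary.

Conversely, for $s=\chi$ the recursion defines numbers $\varphi_j\in[0,1]$. Take $z_j=\chi_j\varphi_{j+1}$, $\psi_j=\varphi_j^2$ and $t=\varphi_1$. $\square$

*Proof of Theorem 3.* Define
$$C(\theta)=\begin{bmatrix}I\\-\hat B(\theta)^\top\end{bmatrix}\in\mathbb R^{q\times m},\qquad\mathcal C(\theta)=\{(\tau,\zeta):\zeta\ge0,\ D\zeta\le\tau d,\ \hat P\zeta=\tau\theta\}.$$
Introduce variables $w,v\in\mathbb R^m$, $Z\in\mathbb R^{m\times L}$, $\Omega\in\mathbb R^{m\times q}$, $\zeta^0\in\mathbb R^L$ and $\kappa\in\mathbb R$. Let $\mathcal K(\theta,t)$ be the polyhedral cone given by (11) and
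$$\begin{gathered}0\le C(\theta)[\,w\ \ Z\,]\le(s_0e-s)e^\top,\\ (e^\top w,Z^\top e)\in\mathcal C(\theta),\qquad(\kappa,\zeta^0)\in\mathcal C(\theta),\qquad\kappa\ge e^\top w+e^\top Ze,\\ -es^\top\le\Omega\le es^\top,\qquad\Omega C(\theta)+ve^\top=\kappa I.\end{gathered}\tag{12}$$
We claim that $x\in\mathcal X$ is feasible for (2) if and only if
$$g(x,0)^\top w+\operatorname{tr}\big(G(x,0)^\top Z\big)\ge0\quad\text{on }\mathcal K(\theta,t),\text{ for all }(\theta,t)\in\Theta\times[0,1].\tag{13}$$

Let $x$ be feasible, and take a point of $\mathcal K(\theta,t)$. We may assume $[\,w\ \ Z\,]\ne0$. This matrix is nonnegative, so $\kappa>0$. Let $\omega$ be any of its columns. For each $j$, Lemma 4 leaves two cases. If $s_j=s_0$, then $(C(\theta)\omega)_j=0$. If $s_j=0$, then column $j$ of $\Omega$ vanishes. Thus $\Omega C(\theta)\omega=0$, and the last equation of (12) gives $\omega=(e^\top\omega)w^*$ with $w^*=v/\kappa$.

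Writing $\tau=e^\top w$ and $\tilde\zeta=Z^\top e$, we get $w=\tau w^*$ and $Z=w^*\tilde\zeta^\top$. Since some column is nonzero, $w^*\in\Delta$ and $\hat B(\theta)^\top w^*\le0$. For $\epsilon>0$, the point
$$\zeta^\epsilon=\frac{\tilde\zeta+\epsilon\zeta^0}{\tau+\epsilon\kappa}$$
lies in $\mathcal U$ and satisfies $\hat P\zeta^\epsilon=\theta$. Hence $(\zeta^\epsilon,w^*)\in\mathcal S$. Multiply the inequality of Lemma 2 by $\tau+\epsilon\kappa$ and let $\epsilon\to0$. This gives (13).

Conversely, assume (13). Let $\zeta\in\mathcal U$ and $\theta=\hat P\zeta$. By Lemma 2 it suffices to show $w^\top F(x,0,\zeta)\ge0$ at each vertex $w$ of the polytope $\{w:C(\theta)w\ge0,\ e^\top w=1\}$. Let $\chi$ indicate the rows of $C(\theta)$ that are active at $w$, and take $t$ from Lemma 4. Set $Z=w\zeta^\top$, $\kappa=1+e^\top\zeta$ and $\zeta^0=\kappa\zeta$.

The active rows together with $e^\top$ have rank $m$. So the last equation of (12) has a solution $(\Omega,v)$ in which only the active columns of $\Omega$ are nonzero. With $s=s_0\chi$ and $s_0$ large, all of (11) and (12) can be satisfied. Then (13) reads $w^\top F(x,0,\zeta)\ge0$. This proves the claim.

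Finally, write (11) and (12) as a system of homogeneous inequalities with matrix $\Lambda(\theta,t)$. This matrix is affine in $(\theta,t)$ and has the stated size. Let $f(x)$ be the coefficient vector of the linear function in (13). Farkas' lemma turns (13) into (10). $\square$

Without any uncertain parameter, a model with polyhedral $\mathcal X$ is a linear program. Deciding the feasibility of (2) is coNP-hard already under fixed recourse (Minoux 2011, Poss et al. 2026). So the last parameter cannot be removed in polynomial time unless $\mathrm P=\mathrm{NP}$.

Theorem 3 is a structural result, since the relevant values of $t$ are exponentially close together. For computation we return to (4).

## 4. Solving the Dual Formulation with Simple Policies

We first compare affine policies in the primal and the dual. We then show that piecewise policies in the dual converge at a rate governed by $\rho$.

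### 4.1. Affine Policies

For bounded $\mathcal U$ we may take $\Xi$ to be a Euclidean ball. Let $y,\pi,\mu$ be affine and $\alpha,\lambda$ quadratic in $\xi$. Each constraint of (4) is then quadratic in $\xi$, and the S-lemma turns it into a linear matrix inequality of order $\rho+1$. This is the reformulation of Ben-Tal et al. (2004) for ellipsoids, now applied to a model whose uncertainty set was an arbitrary polytope.

Under fixed recourse, Bertsimas and de Ruiter (2016) proved that affine policies have the same value in their two formulations. This fails under random recourse. Take $\mathcal U=[0,2]$ and minimize $x$ subject to
$$x+(\zeta-1)y\ge0,\qquad x+(\zeta-1)(y-1)\ge0.$$
The scenario $\zeta=1$ forces $x\ge0$. The dual (7) has the constraints $x-y+w_2\ge2\lambda$ and $\lambda+y-w_2\ge0$. So the affine dual policy $y=w_2$, $\lambda=0$ attains $x=0$.

In the primal, $x=0$ requires $y=0$ for $\zeta<1$ and $y\ge1$ for $\zeta>1$. No continuous policy is therefore optimal. An affine policy has $y(\frac32)=3y(\frac12)-2y(0)\le3y(\frac12)$. Together with $y(\frac12)\le2x$ and $y(\frac32)\ge1-2x$, this gives $x\ge\frac18$.

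### 4.2. Piecewise Policies and Two-sided Bounds

Let $\mathcal U$ be a polytope with nonempty interior, and let $(P,Q)$ be a smallest cover. Then $P$ and $\bar Q$ have full row rank.

We first normalize the cover. A compact set that spans $\mathbb R^a$ contains a basis in which all its points have coordinates in $[-2,2]$. Such a basis is found with polynomially many linear optimizations over the set (Awerbuch and Kleinberg 2008).

- Apply this to $P\mathcal U$. After row operations on $P$, we have $P\mathcal U\subseteq[-2,2]^a$ and $P\zeta^j=e_j$ for some $\zeta^1,\dots,\zeta^a\in\mathcal U$.
- Subtract multiples of $e^\top$ from the rows of $Q$ so that $Qe_1=0$, and apply the same step to the columns of $Q$. We then have $Q\Delta\subseteq[-2,2]^b$ and $Qe_{i_j}=e_j$ for some $i_1,\dots,i_b$.

These operations do not change $\ker P$ or $\ker\bar Q$. In Lemma 1 we use
$$P^+=[\,\zeta^1\ \cdots\ \zeta^a\,],\qquad q_0=e_1,\qquad Q_1=[\,e_{i_1}-e_1\ \cdots\ e_{i_b}-e_1\,].$$

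Divide $\Xi=[-2,2]^\rho$ into $K^\rho$ equal cubes. Give each cube one copy of $(y,\pi,\mu)$, and give each corner of that cube one copy of $(\alpha,\lambda)$. Impose the constraints of (4) at the corners. The resulting model $\mathrm{LP}_K$ is linear apart from the condition $x\in\mathcal X$, and it has $(2K)^\rho$ blocks of constraints.

We measure the size of the uncertain terms through the polyhedron
$$\mathcal Y_\Phi(x)=\{y\ge0:\ \|G(x,y)\zeta\|_\infty\le\Phi\ \text{ for all }\zeta\in\mathcal U\}.$$

**Theorem 4.** *Let $\mathcal U$ be a polytope with nonempty interior. Every $x$ that is feasible for $\mathrm{LP}_K$ is feasible for (2). Conversely, let $x\in\mathcal X$ and $\varepsilon>0$, and suppose that each $\zeta\in\mathcal U$ has a $y\in\mathcal Y_\Phi(x)$ with $F(x,y,\zeta)\ge\varepsilon e$. Then $x$ is feasible for $\mathrm{LP}_K$ whenever*
$$K\ge4(\rho+1)^2\,\Phi/\varepsilon.$$

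*Proof.* For fixed $(x,y,\pi,\mu)$, the constraints of (4) are jointly linear in $(\xi,\alpha,\lambda)$. By convex combination they extend from the corners to the whole cube. Theorem 1 gives the first claim.

Now let $y\in\mathcal Y_\Phi(x)$. The columns of $M$ are the vectors $G\zeta^j$, so $\|M^\top w\|_1\le a\Phi$ for $w\in\Delta$. For $\zeta\in\mathcal U$ we have
$$N\zeta=Q_1^\top G\Big(\zeta-\sum_j(P\zeta)_j\,\zeta^j\Big),$$
and each entry of this vector is at most $2(1+2a)\Phi$ in absolute value. Hence
$$\|\gamma\|_1\le(a+2b+4ab)\Phi\le(\rho+1)^2\Phi=:\Gamma.$$
Apply Lemma 3 with $\xi^0$ the center of a cube. Its corners are at distance $2/K$ from $\xi^0$, so at each corner $H\ge\varepsilon-4\Gamma/K\ge0$ for all $u$. The constraints in (8) therefore hold there for some $\alpha$. Since $\sigma_{\mathcal U}(z)=\min\{d^\top\lambda:\lambda\ge0,\ D^\top\lambda\ge z\}$, those of (4) hold as well. $\square$

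The value of $\mathrm{LP}_K$ is an upper bound for (2). For a lower bound, relax every constraint of (2) by $\varepsilon$ and build $\mathrm{LP}_K$ for the relaxed model, with $K$ as in Theorem 4. Suppose that some optimal $x^*$ of (2) has feasible wait-and-see decisions in $\mathcal Y_\Phi(x^*)$ for all scenarios. Then $x^*$ is feasible for this program. Its optimal solutions thus cost at most $c^\top x^*$ and violate the constraints of (2) by at most $\varepsilon$. If only the right-hand side is uncertain, $\Phi=\max_{\zeta\in\mathcal U}\|R\zeta\|_\infty$ always works.

Partitioning is an established method (Postek and den Hertog 2016, Bertsimas and Dunning 2016), and grids are standard in low-rank optimization (Mittal and Schulz 2013). The gain here is that, for given $\rho$ and $\Phi/\varepsilon$, the number of blocks does not depend on $L$, $m$, $k$ or $p$.

## 5. Lower Bounds on the Number of Uncertain Parameters

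We now ask whether a different reformulation could use fewer parameters. We allow competing models of any size, with semialgebraic and possibly discontinuous coefficients. We require only that they keep the here-and-now variables, as all the dualized models above do.

**Theorem 5.** *Let $\mathcal G\subseteq\mathbb R^{m\times L}$ be a linear space that contains all matrices $eh^\top$ and has $\rho_0\ge1$. There is an instance of (2) with bounded $\mathcal U$, with $\beta=\rho_0$ and with pattern contained in $\mathcal G$ that has the following property. If its feasible set equals*
$$\{x:\ \forall\xi\in\Xi'\ \ \exists y':\ A'(\xi)x+B'(\xi)y'\ge r'(\xi)\},\tag{14}$$
*where $\Xi'\subseteq\mathbb R^{L'}$ and the maps $A',B',r'$ are semialgebraic, then $L'\ge\rho_0$.*

By Proposition 1, this gives $L'\ge\rho/2$ for every $\mathcal G$, and $L'\ge\rho$ if $\mathcal G$ is spanned by rank-one matrices. It also gives $L'\ge\beta$.

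The proof counts the dimension of the family of supporting hyperplanes. Li and Shu (2026) use the same quantity to bound the size of linear matrix inequalities. We need that the dimension of a semialgebraic set does not increase under semialgebraic maps or closure, and that it is preserved by injective semialgebraic maps (Bochnak et al. 1998, Section 2.8).

*Proof of Theorem 5.* Choose $G_0\in\mathcal G$ such that $E^\top G_0$ has rank $\rho_0$. There are matrices $W\in\mathbb R^{m\times\rho_0}$ and $Z\in\mathbb R^{L\times\rho_0}$ with $e^\top W=0$ and $W^\top G_0Z=I$. Take $\delta>0$ so small that $e+Zs\ge0$ and $w(s):=e/m+Ws\ge0$ whenever $\|s\|_\infty\le\delta$. Let
$$\mathcal U=\{e+Zs:\|s\|_\infty\le\delta\}.$$
On $\mathcal U$ we have $s=W^\top G_0(\zeta-e)$, and we regard $s$ as this affine function of $\zeta$.

The variables are $(x_0,x)\in\mathcal X=\mathbb R^{1+\rho_0}$ and $y\in\mathbb R^m_+$. The constraints are
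$$G_0(\zeta-e)+y+\Big(x_0+x^\top s-w(s)^\top y-\tfrac1me^\top G_0(\zeta-e)\Big)e\ge0.\tag{15}$$
The pattern of this instance lies in $\mathcal G$. Its recourse matrix is $I-e\,w(s)^\top$, so $\beta=\rho_0$.

Multiplying (15) by $w(s)^\top$ gives
$$\phi_s(x_0,x):=x_0+x^\top s+\|s\|_2^2\ge0.$$
Conversely, for large $\kappa$ the vector $y=\kappa e-G_0(\zeta-e)$ is nonnegative and makes the left side of (15) equal to $\phi_s(x_0,x)e$. So the feasible set is
$$\mathcal F=\{(x_0,x):\phi_s(x_0,x)\ge0\text{ for all }\|s\|_\infty\le\delta\}.$$
For $\|s\|_\infty<\delta$, this set coincides with $\{x_0\ge\|x\|_2^2/4\}$ near the point $x^s=(\|s\|_2^2,-2s)$. Hence $\phi_s=0$ is its only supporting hyperplane at $x^s$.

Suppose that $\mathcal F$ has the form (14). By Farkas' lemma, $\mathcal F$ is the set where all the affine functions $\omega^\top(A'(\xi)\,\cdot\,-r'(\xi))$ are nonnegative. Here $\xi\in\Xi'$, and $\omega$ is a vertex of
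$$\{\omega\ge0:B'(\xi)^\top\omega=0,\ e^\top\omega=1\}.$$
A vertex is determined by $\xi$ and its support. These functions therefore form a finite union of semialgebraic images of subsets of $\Xi'$. Discard the constant functions, scale the others to have gradients of norm one, and take the closure. We obtain a closed semialgebraic set $\mathcal L$ of dimension at most $L'$, whose elements are nonnegative on $\mathcal F$.

Fix $s$ with $\|s\|_\infty<\delta$. For each integer $j\ge1$, the point $x^s-(1/j,0)$ lies outside $\mathcal F$. So some $\phi^j\in\mathcal L$ is negative there, which implies $0\le\phi^j(x^s)\le1/j$. The sequence $(\phi^j)$ is thus bounded, and it has a limit point in $\mathcal L$ that vanishes at $x^s$. By uniqueness of the supporting hyperplane, this limit point is $\phi_s/\sqrt{1+\|s\|_2^2}$.

Thus $\mathcal L$ contains an injective semialgebraic image of an open cube in $\mathbb R^{\rho_0}$. It follows that $L'\ge\rho_0$. $\square$

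The set $\mathcal F$ is not a polyhedron, whereas fixed recourse and polyhedral uncertainty always define a polyhedron in $x$. So the random recourse in (4) cannot be avoided in general.

## 6. Example: Lot-sizing with Uncertain Transport Costs

We modify the network example of Bertsimas and de Ruiter (2016). Stock $x_i$ is placed at stores $i=1,\dots,J$ at unit cost $c_i$, and shipments $y_{ij}$ are made once demand is known. Demand equals $r+Rf$ for $a$ common factors $f$. All $J^2$ unit transport costs $t_{ij}$ are uncertain as well, and
$$\mathcal U=\{(f,t)\ge0:D_ff+D_tt\le d\}$$
is any nonempty polytope. It may couple costs and demand, for example through a joint budget. We minimize $x_0$ subject to
$$x_0\ge c^\top x+t^\top y,\qquad x_i+\sum_j(y_{ji}-y_{ij})\ge r_i+(Rf)_i\quad(i=1,\dots,J).$$

This model has random recourse, so the earlier dualizations do not apply. The primal has $a+J^2$ uncertain parameters, and (7) has $J+1$. However, all uncertain terms lie in the cost row or in the $a$ factor columns, so $\rho\le a+1$.

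For all $\eta\in[0,1]$ and all $\theta$ in a box containing the possible factors, Theorem 1 asks for $y,\lambda\ge0$ and $\alpha,\pi,\mu$ with
$$\begin{gathered}x_0-c^\top x\ge\alpha+\mu,\qquad x_i+\sum_j(y_{ji}-y_{ij})-r_i-(R\theta)_i\ge\alpha\quad(i=1,\dots,J),\\ D_f^\top\lambda\ge\pi,\qquad D_t^\top\lambda\ge\eta\,y,\qquad\alpha+\theta^\top\pi+\eta\mu\ge d^\top\lambda.\end{gathered}$$
With two demand factors, this exact model has three uncertain parameters for a network of any size.

## 7. Concluding Remarks

We have shown that dualization of two-stage adaptive linear models does not require fixed recourse. The dual of Bertsimas and de Ruiter is one member of a family indexed by covers, and a member with the fewest uncertain parameters can be found in polynomial time. That number controls the size of convergent linear approximations. Among reformulations in the same here-and-now variables, it is worst-case optimal for patterns spanned by rank-one matrices. For other patterns a gap of at most a factor two remains. Closing this gap and testing (4) numerically are left for future work.

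## References

Awasthi, P., V. Goyal, B. Y. Lu. 2019. On the adaptivity gap in two-stage robust linear optimization under uncertain packing constraints. *Mathematical Programming* **173** 313–352.

Awerbuch, B., R. Kleinberg. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* **74** 97–114.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99** 351–376.

Bertsimas, D., F. J. C. T. de Ruiter. 2016. Duality in two-stage adaptive linear optimization: Faster computation and stronger bounds. *INFORMS Journal on Computing* **28** 500–511.

Bertsimas, D., I. Dunning. 2016. Multistage robust mixed-integer optimization with adaptive partitions. *Operations Research* **64** 980–998.

Bochnak, J., M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.

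de Ruiter, F. J. C. T., J. Zhen, D. den Hertog. 2023. Dual approach for two-stage robust nonlinear optimization. *Operations Research* **71** 1794–1799.

El Housni, O., V. Goyal. 2017. Beyond worst-case: A probabilistic analysis of affine policies in dynamic optimization. arXiv:1706.05737.

Fan, X., G. A. Hanasusanto. 2021. A decision rule approach for two-stage data-driven distributionally robust optimization problems with random recourse. arXiv:2110.00088.

Fortin, M., C. Reutenauer. 2004. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Séminaire Lotharingien de Combinatoire* **52** B52f.

Hansen, P., B. Jaumard. 1992. Reduction of indefinite quadratic programs to bilinear programs. *Journal of Global Optimization* **2** 41–60.

Ivanyos, G., Y. Qiao, K. V. Subrahmanyam. 2018. Constructive non-commutative rank computation is in deterministic polynomial time. *Computational Complexity* **27** 561–593.

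Leclère, V. 2026. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Li, G., K. Shu. 2026. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089.

Lovász, L. 1989. Singular spaces of matrices and their application in combinatorics. *Boletim da Sociedade Brasileira de Matemática* **20** 87–99.

Marandi, A., D. den Hertog. 2018. When are static and adjustable robust optimization problems with constraint-wise uncertainty equivalent? *Mathematical Programming* **170** 555–568.

Matsui, T. 1996. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization* **9** 113–119.

Minoux, M. 2011. On 2-stage robust LP with RHS uncertainty: Complexity results and applications. *Journal of Global Optimization* **49** 521–537.

Mittal, S., A. S. Schulz. 2013. An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming* **141** 103–120.

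Poss, M., J. Kurtz, M. Goerigk, D. Henke. 2026. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

Postek, K., D. den Hertog. 2016. Multistage adjustable robust mixed-integer optimization via iterative splitting of the uncertainty set. *INFORMS Journal on Computing* **28** 553–574.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Zhen, J., D. den Hertog, M. Sim. 2018. Adjustable robust optimization via Fourier–Motzkin elimination. *Operations Research* **66** 1086–1100.
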